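\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\tmin}{T^{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\textsc{Harmonic-Stretch}}
\newcommand{\TS}{\textsc{Template-Search}}

\title{Age-Optimal Target Wake Time to Any Fixed Accuracy, and an Explicit 2.01-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Target Wake Time (TWT), each Wi-Fi station transmits in an exactly periodic, uninterrupted service period. Wang, Sheng and Zhang asked for disjoint service periods that minimize the weighted Age of Information under per-station energy budgets. They proved approximation ratios of $8.66$ in general and $5.77$ when service periods are short. We show that, for every fixed $\eps>0$, ratio $1+\eps$ is achievable in deterministic polynomial time, with arbitrary durations, weights and budgets. The degree of the polynomial does not depend on $\eps$. The algorithm searches schedule templates up to a size that depends only on $\eps$. We prove that such a size exists by compactness, and obtain no numerical bound on it. A fully polynomial scheme is impossible unless $\mathrm P=\mathrm{NP}$. We also give a simple, fully explicit scheduler whose cost is at most $2.01$ times the standard convex lower bound on every instance. No guarantee below $2$ is possible against that bound.
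\end{abstract}

\begin{IEEEkeywords}
Age of Information; Target Wake Time; periodic scheduling; approximation schemes; integrality gap
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A battery-powered sensor saves energy by keeping its radio off, and the data held by its monitor grows older for as long as it does so. The Age of Information (AoI)~\cite{kaul} measures this staleness. In IEEE 802.11ax the access point controls the trade-off through Target Wake Time (TWT), which gives each station a wake interval, an offset and a service period (SP).

Wang, Sheng and Zhang~\cite{wsz} formulated the choice of these agreements as AoI minimization under duty-cycle budgets. Their scheduler, \textsc{Harmonic-Greedy}, has ratio $6/\ln2\approx8.66$, or $4/\ln2\approx5.77$ under a granularity assumption. This leaves two questions. How close to the optimum can a polynomial-time scheduler come? And how good is the convex lower bound against which such schedulers are evaluated?

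We answer the first question, and answer the second to within half a percent. Our contributions are as follows.
\begin{itemize}
\item \textbf{Approximation scheme} (Sections~\ref{sec:alg}--\ref{sec:theory}): for every fixed $\eps>0$, a polynomial-time $(1+\eps)$-approximation with no granularity assumption (Theorem~\ref{thm:ptas}). It extends to choosing each SP duration from an explicit list, and to a fixed number of links. The search size needed for a given $\eps$ is shown to be finite but is not computed.
\item \textbf{Structure} (Section~\ref{sec:theory}): for each $\eps$, one finite family of templates serves all instances, whatever the number of stations and the spread of their parameters (Theorem~\ref{thm:structure}).
\item \textbf{Explicit scheduler} (Sections~\ref{sec:alg}--\ref{sec:theory}): \HS{} compares at most $N+1$ power-of-two schedules for $N$ stations. Its cost is at most $2.01$ times the relaxation value (Theorem~\ref{thm:explicit}), which improves both constants of~\cite{wsz}.
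\item \textbf{Limits} (Section~\ref{sec:problem}): the ratio of the optimum to the relaxation can approach $2$, and there is no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{AoI and TWT.} Most AoI schedulers decide in each slot which source transmits; see, for example,~\cite{kadota}. Our model, the relaxation, and the use of folded periods as candidate anchors come from~\cite{wsz}. We know of no later improvement of its guarantees.

\textbf{Perfectly periodic schedules.} Schedules for unit-length jobs that approximate ideal periods were studied in~\cite{bbns,bnp}. The closest work is by Brakerski, Nisgav and Patt-Shamir~\cite{brakerski}, who allow arbitrary lengths. They compare granted periods with requested ones, and their bounds approach $1$ when the longest job is much shorter than every requested period. Our scheme also covers SPs comparable to the shortest period. There the density bound is not close to the optimum (Proposition~\ref{prop:gap}), so we compare with feasible schedules directly.

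The plan of rounding to powers of two, balancing the load, and then stretching the base period is from~\cite{brakerski}. Optimizing the anchor of a power-of-two grid goes back to Roundy~\cite{roundy}. \HS{} adds a choice between two packing conditions, and an average over anchors weighted by the inverse of the base period.

\textbf{Packing prescribed periods.} Non-preemptive periodic packing is strongly NP-complete even for harmonic periods~\cite{korst,cai}. Proposition~\ref{prop:hard} adapts the standard reduction to periods that the scheduler may change. Harmonic packing is equivalent to a constrained rectangle packing, which is tractable when the lengths are also harmonic~\cite{hanen}. Eisenbrand et al.~\cite{eisenbrand} give a factor-$2$ algorithm for minimizing the number of machines under harmonic periods. Lemma~\ref{lem:pack} collects greedy arguments of the kind used in~\cite{brakerski,eisenbrand}.

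\textbf{Approximation schemes.} Schemes are known for data broadcast with unit-length messages~\cite{ksy} and for pinwheel scheduling~\cite{km}. We borrow their division of jobs into frequent, intermediate and rare ones. Both problems allow the spacing between services to vary, so room for intermediate jobs can be made by inserting slots. Such insertions would break a TWT agreement. We must also separate scales of duration as well as scales of period. Our final rounding is that of Shmoys and Tardos~\cite{st}. Proving that an algorithm exists through a nonconstructive finiteness theorem follows the spirit of Fellows and Langston~\cite{fl}.

\section{System Model}
\label{sec:model}

We use the model of~\cite{wsz}. There are $N$ stations. Station $i$ has SP duration $d_i>0$, and we write $\dmax=\max_i d_i$. A schedule gives it a real period $T_i$ and an offset $\phi_i$, so that it occupies
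\[
[\phi_i+kT_i,\ \phi_i+kT_i+d_i),\qquad k\in\mathbb Z.
\]
Its \emph{density} is $u_i=d_i/T_i$.

\textbf{Energy.} A duty-cycle budget $\rho_i\in(0,1]$ imposes the floor $T_i\ge\tmin_i:=d_i/\rho_i$. All our schedules meet these floors exactly.

\textbf{Objective.} Suppose that station $i$ has weight $w_i>0$ and that its SPs succeed independently with probability $p_i$. Its weighted average AoI is $a_iT_i$ plus a nonnegative constant, where $a_i=w_i(1/p_i-1/2)$~\cite[Prop.~1]{wsz}. For peak AoI the coefficient is $a_i=w_i/p_i$. We approximate $\sum_i a_iT_i$ for arbitrary $a_i>0$. Adding the constants back can only improve the ratios, so both metrics are covered.

\textbf{Computation.} The inputs $a_i,d_i,\tmin_i$ are rationals of total binary length $|I|$. The output is the list of pairs $(T_i,\phi_i)$.

\section{The Multi-Station Problem}
\label{sec:problem}

A schedule is \emph{feasible} if it meets the floors and all SPs are disjoint. Let $\OPT$ be the infimum of its \emph{cost} $J=\sum_i a_iT_i$. The uniform schedule, with common period $T_u=\max(\max_i\tmin_i,\sum_i d_i)$, is feasible and costs $J_u=T_u\sum_i a_i$.

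For numbers with a rational ratio, $\gcd$ denotes the largest real of which both are integer multiples. The following criterion is standard (see~\cite{korst}).

\begin{lemma}[two stations]
\label{lem:gcd}
Stations $i\ne j$ have disjoint SPs if and only if $T_i/T_j$ is rational and, with $g=\gcd(T_i,T_j)$,
\[
d_i\le(\phi_j-\phi_i)\bmod g\le g-d_j .
\]
In a feasible schedule, therefore, $g\ge d_i+d_j$ for each pair, and every period is at least $\dmax$.
\end{lemma}

\begin{proof}
The differences of start times form the set $\phi_j-\phi_i+T_i\mathbb Z+T_j\mathbb Z$. Disjointness means that this set avoids $(-d_j,d_i)$. The set is dense if $T_i/T_j$ is irrational, and is a coset of $g\mathbb Z$ otherwise.
\end{proof}

Hence the relaxation of~\cite{wsz},
\begin{equation}
J^*=\min\Big\{\sum_i a_ix_i:\ \sum_i\frac{d_i}{x_i}\le1,\ x_i\ge\max(\tmin_i,\dmax)\Big\},
\label{eq:relax}
\end{equation}
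satisfies $J^*\le\OPT$. Two facts limit what a scheduler can achieve.

\begin{proposition}[relaxation gap]
\label{prop:gap}
For every $\kappa<2$ there is an instance with $\OPT>\kappa J^*$.
\end{proposition}

\begin{proof}
Take two stations with $d_i=\tmin_i=1$ and $a=(1,\xi^2)$. The point $x=(1+\xi,1+1/\xi)$ shows that $J^*\le(1+\xi)^2$. Lemma~\ref{lem:gcd} forces $T_1\ge2$. Let $\xi\to0$.
\end{proof}

\begin{proposition}[hardness]
\label{prop:hard}
The problem is strongly NP-hard, even when all $a_i=1$. Unless $\mathrm P=\mathrm{NP}$, no $(1+\eps)$-approximation runs in time polynomial in both $|I|$ and $1/\eps$.
\end{proposition}

\begin{proof}
Take a \textsc{3-Partition} instance~\cite{gj}: integers $v_1,\dots,v_{3m}\in(B/4,B/2)$ with sum $mB$. Station $0$ has duration $1$ and floor $B+1$. Station $i\ge1$ has duration $v_i$ and floor $m(B+1)$. Let $J_0$ be the sum of the floors. A partition into triples of sum $B$ gives a schedule of cost $J_0$.

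Conversely, suppose a feasible schedule costs at most $J_0+1/(2m)$. Each period then exceeds its floor by at most $1/(2m)$, so $|T_i-mT_0|\le1/2$ for $i\ge1$. This difference is an integer multiple of $\gcd(T_0,T_i)\ge2$, so it is zero. In each interval of length $mT_0$, taken cyclically, station $0$ leaves $m$ gaps of length $T_0-1<B+1$. Each gap holds integer durations of total at most $B$, hence exactly $B$. This is a 3-partition.

Accuracy $\eps=1/(2mJ_0)$ thus decides the instance, and $1/\eps$ is polynomial in $m$ and $B$.
\end{proof}

\begin{example}[running]
\label{ex:run}
Let $d=a=(1,1,1)$ and $\tmin=(2,3,6)$. The floors have density $1$, so $J^*=11$. They cannot all be attained, because $\gcd(2,3)<d_1+d_2$.
\end{example}

\section{The Two Schedulers}
\label{sec:alg}

Both schedulers place stations inside lanes. A \emph{lane} $(P,\psi,b)$, with period $P$, offset $\psi\in[0,P)$ and width $b\in(0,P]$, is the union of the \emph{visits} $[\psi+kP,\psi+kP+b)$, $k\in\mathbb Z$.

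\subsection{Harmonic-Stretch}

Algorithm~\ref{alg:hs} first fixes the ratios between the periods. It then chooses a base period $\sigma$ large enough to pack the true durations.

\begin{algorithm}[t]
\caption{\HS}
\label{alg:hs}
\begin{algorithmic}[1]
\State \emph{normalize:} choose the time unit so that $\dmax=1$
\State \emph{relax:} find a rational feasible point $x$ of \eqref{eq:relax} of cost at most $(1+10^{-5})J^*$; set $U\gets\sum_i d_i/x_i$
\State \emph{fold:} write $x_i=f_i2^{j_i}$ with $f_i\in[1,2)$, $j_i\in\mathbb Z_{\ge0}$
\For{$\theta\in\{1,f_1,\dots,f_N\}$}
\State $r_i(\theta)\gets2^{j_i}$ if $\theta\ge f_i$, and $2^{j_i+1}$ otherwise
\State $Z(\theta)\gets1-U+\sum_i d_i/r_i(\theta)$
\State $\sigma(\theta)\gets\min\{2Z(\theta),\,Z(\theta)+1\}$
\EndFor
\State \emph{select:} take $\theta$ minimizing $\sigma(\theta)\sum_i a_ir_i(\theta)$
\State \emph{pack:} set $T_i\gets\sigma(\theta)r_i(\theta)$ and compute offsets by Lemma~\ref{lem:stretch}
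\end{algorithmic}
\end{algorithm}

The optimum of \eqref{eq:relax} has the form $x_i=\max(\tmin_i,\dmax,\sqrt{\lambda d_i/a_i})$ for a multiplier $\lambda\ge0$~\cite[Lemma~3]{wsz}. Line~2 therefore takes polynomial time: bisect on $\lambda$ and round the coordinates up.

\subsection{Template-Search}

A \emph{template} $\Pi$ consists of a precision $\eta=1/h$, with $h\ge4$ an integer, and finitely many pairwise disjoint lanes with rational parameters. Each lane is labeled \emph{dedicated}, \emph{serial} or \emph{shared}. The \emph{size} of $\Pi$ is the maximum of $h$, the number of lanes, and all numerators and denominators of the lane parameters. For $t>0$, the scaled template $t\Pi$ has every $P,\psi,b$ multiplied by $t$.

An \emph{option} for station $i$ is a lane $(P,\psi,b)$ together with a period $T=2^jP\ge\tmin_i$, $j\in\mathbb Z_{\ge0}$, that meets the condition in Table~\ref{tab:lanes}. It has cost $a_iT$ and the demand shown there. A dedicated lane holds one station. A serial lane gives each visit to at most one station. A shared lane holds many short SPs side by side.

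\begin{table}[t]
\centering
\caption{Options in a lane of period $P$ and width $b$.}
\label{tab:lanes}
\begin{tabular}{llll}
\toprule
Lane & Condition & Demand & Capacity\\
\midrule
dedicated & $d_i\le b,\ T=P$ & $1$ & $1$\\
serial & $d_i\le b,\ P/T\le\eta$ & $P/T$ & $1-2\eta$\\
shared & $d_i\le\eta b$ & $d_iP/(bT)$ & $1-2\eta$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{fractional assignment} distributes one unit of mass from each station over its options. The \emph{load} of a lane, which is its mass-weighted demand, must not exceed its capacity. Minimizing the mass-weighted cost is a linear program, and Algorithm~\ref{alg:ts} solves it for every small template.

\begin{algorithm}[t]
\caption{\TS$(K)$}
\label{alg:ts}
\begin{algorithmic}[1]
\For{each template $\Pi$ of size at most $K$ and each $t=\dmax(1+1/K)^j\le2T_u$, $j\in\mathbb Z_{\ge0}$}
\State \emph{assign:} find a cheapest fractional assignment to $t\Pi$ over the options of cost at most $4J_u$
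\State \emph{round:} if one exists, turn it into a schedule by Lemma~\ref{lem:round}
\EndFor
\State return the cheapest of these schedules and the output of \HS
\end{algorithmic}
\end{algorithm}

\begin{example}[continued]
On Example~\ref{ex:run}, with $x=(2,3,6)$, \HS{} selects $\theta=3/2$. Then $r=(2,2,4)$, $\sigma=9/4$, and the cost is $18$. The template with dedicated lanes $(3,0,1)$, $(3,1,1)$, $(6,2,1)$ and $h=4$ has size $6$ and gives cost $12$.
\end{example}

\section{Approximation Guarantees}
\label{sec:theory}

We begin with packing inside one lane. We then analyze the explicit scheduler, and finally the scheme. Complete proofs are in the appendices.

\begin{lemma}[lane packing]
\label{lem:pack}
Consider a lane $(P,\psi,b)$ and stations with $d_i\le b$ and periods $r_iP$, where $r_i\in\{1,2,4,\dots\}$. Let $z=\sum_i d_i/r_i$. Disjoint SPs inside the lane can be found in polynomial time if any of the following holds:
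\begin{enumerate}
\item[(a)] $\sum_i1/r_i\le1$;
\item[(b)] $z+\max_i d_i\le b$;
\item[(c)] every $r_i\ge2$, and $2z\le b$.
\end{enumerate}
\end{lemma}

\begin{lemma}[stretching]
\label{lem:stretch}
For every $\theta\in[1,2)$, the periods $\sigma(\theta)r_i(\theta)$ of Algorithm~\ref{alg:hs} meet the floors and can be packed using Lemma~\ref{lem:pack}.
\end{lemma}

\begin{theorem}[explicit guarantee]
\label{thm:explicit}
On every instance, \HS{} returns in polynomial time a feasible schedule of cost at most $2.01\,J^*$. With Proposition~\ref{prop:gap}, the supremum of $\OPT/J^*$ lies in $[2,2.01]$.
\end{theorem}

The proof averages over $\theta$ with weight $1/\sigma(\theta)$. This weight cancels the base period from the cost and leaves a one-variable inequality.

\begin{lemma}[rounding]
\label{lem:round}
A rational fractional assignment to a rationally scaled template can be turned, in polynomial time, into a feasible schedule of no greater cost.
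\end{lemma}

The main step is that templates of bounded size lose almost nothing.

\begin{theorem}[finitely many templates]
\label{thm:structure}
Let $\eps=2^{-e}$ with $e\ge3$ an integer. There is a finite $K_0(\eps)$ with the following property. For every instance and every feasible schedule, of cost $J$ and shortest period $t$, there is a template $\Pi$ of size at most $K_0(\eps)$ such that $t\Pi$ has a fractional assignment of cost at most $(1+9\eps)J$. This assignment uses only options of cost at most $2J$.
\end{theorem}

\begin{proof}[Proof outline]
Take a sequence of counterexamples along which the density and cost of every class of stations converge. One member of the sequence, slightly stretched, becomes a template for all much later members. Stations of bounded period and non-negligible duration are matched one to one. Stations with very short SPs or very long periods share the lanes of their class. The remaining stations lie at intermediate scales and have little total cost and density. They go into the margins created by the stretch, or into visits freed by tripling the period of one cheap station. Appendix~\ref{app:structure} gives the proof.
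\end{proof}

\begin{theorem}[approximation scheme]
\label{thm:ptas}
\TS$(K)$ is deterministic and runs in time $K^{O(K)}|I|^{O(1)}$, with absolute constants in the exponents. For every $\eps>0$ there is a finite $K(\eps)$ such that, for all $K\ge K(\eps)$ and every instance, it returns a feasible schedule of cost at most $(1+\eps)\OPT$.
\end{theorem}

\begin{remark}
The proof gives neither a bound on $K(\eps)$ nor a way to compute it. Theorem~\ref{thm:ptas} thus provides one polynomial-time algorithm for each fixed $\eps$. It does not provide an algorithm that takes $\eps$ as input. The next statement needs no knowledge of $K(\eps)$.
\end{remark}

\begin{corollary}[a single algorithm]
\label{cor:single}
With $K=4+\lfloor\sqrt{\log_2N}\rfloor$, \TS{} runs in polynomial time. Its worst-case ratio on instances with $N$ stations is at most $2.01$ and tends to $1$ as $N\to\infty$.
\end{corollary}

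The guarantees of~\cite{wsz} apply once the SP durations are fixed. A longer SP may raise the success probability, but it also raises the energy floor. The scheme can optimize this choice together with the schedule.

\begin{proposition}[durations and links]
\label{prop:modes}
Fix a number $R$ of non-interfering links. Suppose each station must choose one mode from an explicit list. A mode specifies a link, a duration $d>0$, a floor at least $d$, and a cost $aT+a'$ with $a>0$ and $a'\ge0$. For every fixed $\eps>0$, the joint choice of modes, periods and offsets has a polynomial-time $(1+\eps)$-approximation.
\end{proposition}

\section{Conclusion}

In the model of~\cite{wsz}, exact periodicity, non-preemption and hard energy budgets do not prevent approximation to any fixed accuracy. They do weaken the convex lower bound, whose worst-case gap is between $2$ and $2.01$.

\HS{} is the scheduler suited to implementation. Our results concern the worst case, and we have not compared it in simulation with the uncertified practical variant of~\cite{wsz}. Two questions remain. \emph{Effective templates:} is there a computable bound on $K(\eps)$? \emph{The exact gap:} does $\OPT\le2J^*$ always hold?

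\appendices

\section{Proofs for packing and rounding}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Process the stations by nondecreasing $r_i$. In each visit the occupied part is kept as a prefix, whose length we call the \emph{fill}. When station $i$ is processed, all earlier multipliers divide $r_i$, so the fill is constant on each residue class of visits modulo $r_i$. Appending $i$ to all visits of one such class gives it the exact period $r_iP$. The average fill never exceeds $z$.

In cases (a) and (b), choose a class of least fill. Under (a), the earlier stations touch a fraction less than $1$ of the visits, so this class is empty. Under (b), its fill is at most $z\le b-d_i$.

In case (c), each class consists only of even visits or only of odd visits. Use a least-filled even class if the station fits there, and a least-filled odd class otherwise. Suppose station $i$ fits in neither, and let $f$ be the least even fill at that moment. No odd visit is empty, since $d_i\le b$. Every station in an odd visit was rejected by an even class of fill at most $f$, because fills only increase. Its duration therefore exceeds $b-f$. So even visits have fill at least $f$ and odd visits have fill above $b-f$. The average exceeds $b/2\ge z$, a contradiction.

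To implement this, store a partition of $\mathbb Z$ into residue classes of constant fill with power-of-two moduli. Start from $\mathbb Z$, or from the two parity classes in case (c). Splitting off one class modulo $r_i$ by repeated halving adds at most $\log_2r_i$ parts, so the time is polynomial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We follow~\cite{st}. In each lane, list the options of positive mass by nonincreasing demand. Cut the list into consecutive groups of mass $1$, splitting options where necessary. The last group may be lighter. The masses form a fractional matching between stations and groups that saturates every station. Parallel edges represent different options. The bipartite matching polytope is integral, so a minimum-cost matching saturating the stations costs no more than the fractional assignment. It selects one option per station and at most one per group.

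A dedicated lane has at most one group, so it receives at most one station. In any other lane, the option selected from the first group has demand at most $\eta$. The option selected from each later group has demand at most the mass-weighted demand of the preceding group. The selected demands therefore sum to at most $(1-2\eta)+\eta=1-\eta$.

A serial lane now satisfies Lemma~\ref{lem:pack}(a). A shared lane has $z\le(1-\eta)b$ and all $d_i\le\eta b$, so it satisfies Lemma~\ref{lem:pack}(b). The lanes are disjoint, and every option meets its floor.
\end{proof}

\section{Proofs for the explicit guarantee}

Here $\dmax=1$, so $x_i\ge1$. For every $\theta\in[1,2)$, the definition of $r_i$ gives
\begin{equation}
x_i\le\theta\,r_i(\theta)<2x_i .
\label{eq:r}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stretch}]
Let $\zeta=\sum_i d_i/r_i$, so that $Z=\zeta+1-U\ge\zeta$. By \eqref{eq:r},
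\[
Z\ge\theta U/2+1-U\ge\theta/2 .
\]
Both $2Z$ and $Z+1$ are thus at least $\theta$. Hence $\sigma r_i\ge\theta r_i\ge x_i\ge\tmin_i$.

If $\sigma=Z+1$, apply Lemma~\ref{lem:pack}(b) to the lane $(\sigma,0,\sigma)$.

Otherwise $\sigma=2Z$. Let $y$ be the total duration of the stations with $r_i=1$. Each of them contributes $2d_i\ge d_i+d_i/x_i$ to $2\zeta$. Every other station contributes $2d_i/r_i\ge d_i/x_i$, by \eqref{eq:r}. Therefore
\[
\sigma\ge y+U+2(1-U)\ge y+1 .
\]
Place the stations with $r_i=1$ consecutively in $[0,y)$. The remaining lane $(\sigma,y,\sigma-y)$ has width at least $1$. Its width is also at least $2\zeta-y\ge2(\zeta-y)$, so Lemma~\ref{lem:pack}(c) places the other stations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Splitting the integrals at $\theta=f_i$ gives
\begin{align*}
\int_1^2r_i(\theta)\,d\theta&=2^{j_i}\big(2(f_i-1)+2-f_i\big)=x_i,\\
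\int_1^2\frac{d\theta}{\theta^2r_i(\theta)}&=2^{-j_i}\Big(\frac12-\frac1{2f_i}+\frac1{f_i}-\frac12\Big)=\frac1{2x_i}.
\end{align*}
The second identity yields
\begin{equation}
\int_1^2\frac{Z(\theta)}{\theta^2}\,d\theta=\frac{1-U}2+\frac U2=\frac12 .
\label{eq:Z}
\end{equation}

Let $V$ be the cost returned. Every vector $r(\theta)$ with $\theta\in[1,2)$ occurs at a candidate, and $\sigma$ depends on $\theta$ only through $r$. So $V/\sigma(\theta)\le\sum_i a_ir_i(\theta)$ for all $\theta$, and integration gives
\begin{equation}
V\int_1^2\frac{d\theta}{\sigma(\theta)}\le\sum_i a_ix_i .
\label{eq:V}
\end{equation}

It remains to bound the integral. Put $\mu=0.85$, so that $1<\sqrt2\mu<2\mu<2$. For $Z>0$ define the convex function
\[
H_\theta(Z)=\max\Big\{\frac1{2Z},\frac1{Z+1}\Big\}+\frac{\mu^2Z}{\theta^2}.
\]
It satisfies
\[
H_\theta(Z)\ge
\begin{cases}
\sqrt2\mu/\theta,&1\le\theta\le\sqrt2\mu,\\
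1/2+\mu^2/\theta^2,&\sqrt2\mu\le\theta\le2\mu,\\
2\mu/\theta-\mu^2/\theta^2,&2\mu\le\theta\le2 .
\end{cases}
\]
The first and third bounds are the AM--GM inequality, applied to the first and second terms of the maximum. For the middle bound, the maximum has one-sided slopes $-1/2$ and $-1/4$ at $Z=1$. Since $\mu^2/\theta^2\in[1/4,1/2]$ in that range, $Z=1$ minimizes $H_\theta$.

The three bounds integrate over their ranges to
\[
\sqrt2\mu\ln(\sqrt2\mu),\qquad\frac\mu2,\qquad-2\mu\ln\mu-\frac\mu2+\frac{\mu^2}2 .
\]
Now $H_\theta(Z(\theta))=1/\sigma(\theta)+\mu^2Z(\theta)/\theta^2$, and by \eqref{eq:Z} the last term integrates to $\mu^2/2$. Hence
\[
\int_1^2\frac{d\theta}{\sigma(\theta)}\ge\mu\Big(\frac{\ln2}{\sqrt2}-(2-\sqrt2)\ln\mu\Big)>0.49753 .
\]
By \eqref{eq:V}, $V\le(1+10^{-5})J^*/0.49753<2.01J^*$. Feasibility and the running time follow from Lemmas~\ref{lem:pack} and~\ref{lem:stretch}.
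\end{proof}

\section{Proof of the template theorem}
\label{app:structure}

We prove Theorem~\ref{thm:structure}, allowing real input data. Suppose it fails for some $\eps=2^{-e}\le1/8$. Then for each $n$ there is an instance with a feasible schedule $S_n$ for which no template of size at most $n$ works.

Rescale time and the coefficients so that each $S_n$ has shortest period $1$ and cost $1$. By Lemma~\ref{lem:gcd}, all its periods are rational and all its durations are at most $1$. We construct one template that works for all large $n$ along a subsequence, which is a contradiction. Every option we give to a station $i$ will have period $T\ge T_i$, where $T_i$ is its period in $S_n$. The floors then hold automatically.

\subsection{Limits}

Fix $s=1+\eps$ and choose, in order:
\begin{itemize}
\item an integer $k\ge1$ such that $\beta=2^{1/k}$ has $\beta^4\le s$, and put $\delta=\beta-1$;
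\item $\eta=1/h$, with $h\ge4$ an integer and $1-2\eta\ge1/\beta$;
\item an integer $g\ge0$ with $\beta^{-g}\le\eta\delta$.
\end{itemize}
Place station $i$ at the \emph{point} $(\alpha_i,\gamma_i)\in\mathbb Z_{\ge0}^2$ defined by
\[
\beta^{\alpha_i}\le T_i<\beta^{\alpha_i+1},\qquad
\beta^{-\gamma_i-1}<d_i\le\beta^{-\gamma_i}.
\]
For a set $X$ of points, let $N_n(X)$, $u_n(X)$ and $c_n(X)$ be the number, total density and total cost of the stations of $S_n$ in $X$. The last two lie in $[0,1]$.

The rows $\{\alpha=j\}$, the columns $\{\gamma=j\}$ and the sets $\{\alpha\equiv j\pmod k\}$ generate a countable Boolean algebra. By diagonalization, pass to a subsequence on which all three quantities converge for every $X$ in this algebra. After reindexing, $S_n$ still has no suitable template of size at most $n$. Write the limits as $N(X)\in\mathbb Z_{\ge0}\cup\{\infty\}$, $u(X)$ and $c(X)$. They are finitely additive. In particular, $u$ and $c$ each sum to at most $1$ over all rows, over all columns, and over all points.

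Call $X$ \emph{live} if $N(X)>0$. For all large $n$, a live set contains a station of $S_n$, and a set that is not live contains none.

\subsection{The host and the first threshold}

Call a point \emph{expensive} if its limiting cost is at least $\eps$. There are finitely many such points.

If infinitely many points are live, consider the live points that are not expensive. Choose one, $(\alpha^*,\gamma^*)$, with the least second coordinate, and call it the \emph{host}. Put $P^*=6\beta^{\alpha^*+1}$ and $b^*=\beta^{-\gamma^*}$. If only finitely many points are live, there is no host, and we put $P^*=2$ and $b^*=1$.

Choose an integer $M\ge g$ such that the following hold, where $F=\{\alpha\le M\}$ and $W=\{\gamma\le M-g\}$.
\begin{enumerate}
\item[(M1)] The box $[0,M]^2$ contains the host and all expensive points. If there is no host, it contains all live points.
\item[(M2)] The tails are small:
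\begin{align*}
\textstyle\sum_{j>M}\big(c(\alpha=j)+c(\gamma=j)\big)&<\eps/P^*,\\
\textstyle\sum_{j>M}\big(u(\alpha=j)+u(\gamma=j)\big)&<\eta^2b^*/P^*.
\end{align*}
\item[(M3)] The density tails are also relatively small:
\begin{align*}
\textstyle\sum_{j>M}u(\alpha=j)&\le(\delta/8)\,u(F),\\
\textstyle\sum_{j>M}u(\gamma=j)&\le(\delta/8)\,u(W).
\end{align*}
\item[(M4)] If some column is live, then $W$ is live.
\end{enumerate}
Each condition holds for all large $M$. For (M3), each left side tends to $0$ and each right side is nondecreasing in $M$. If a right side is always $0$, so is the corresponding left side. The set $F$ is live, since every $S_n$ has a station of period $1$.

Partition the points into finitely many \emph{cells} according to the value of
\[
\big(\min(\alpha,M+1),\ \min(\gamma,M+1),\ \alpha\bmod k\big).
\]
The cells belong to the algebra. A cell is \emph{core} if $\alpha,\gamma\le M$, \emph{thin} if $\gamma>M$, and \emph{slow} if $\alpha>M\ge\gamma$. A core cell is a single point. Its stations have density at least $\beta^{-2M-2}$, so their number is bounded and eventually constant.

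Fix $m$ so large that $N_m(X)=N(X)$ for every core cell, and
\begin{equation}
u(X)<\beta\,u_m(X)
\label{eq:dom}
\end{equation}
for every live cell $X$. If $u(X)>0$, this follows from convergence. If $u(X)=0$, it holds because $X$ contains a station of $S_m$. Cells that are not live have $u(X)=0$, so \eqref{eq:dom} extends to every live union of cells. This includes $F$, and $W$ when $W$ is live.

\subsection{The template and the second threshold}

We use the letter $\ell$ for stations of $S_m$, with $u_\ell=d_\ell/T_\ell$. Stretch the time axis of $S_m$ by $s$. Station $\ell$ now occupies intervals of length $sd_\ell$ with rational period $P_\ell=sT_\ell$.

Since $s\ge\beta^4>\beta^3+\delta$, such an interval contains two disjoint subintervals with rational endpoints and lengths
\[
b_\ell\ge\beta^3d_\ell,\qquad b'_\ell\ge\delta d_\ell .
\]
Repeated with period $P_\ell$, they form the \emph{main lane} and the \emph{side lane} of $\ell$. All these lanes are disjoint. Every side lane is labeled shared. The main lanes are treated as follows.
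\begin{itemize}
\item In a core cell, the main lane is dedicated.
\item In a thin cell, it is shared.
\item In a slow cell, its visits are dealt cyclically into $\nu=2^e+1=2^es$ serial lanes of period $\nu P_\ell$.
\end{itemize}
There is one exception. If a host exists, pick one station $\ell^*$ of $S_m$ at the host point. Deal its main lane cyclically into three lanes of period $3P_{\ell^*}$: one dedicated, one serial and one shared. The last two are the \emph{spare lanes}. They have period at most $P^*$ and width at least $b^*$.

These lanes, with precision $\eta$, form the template $\Pi$. Choose an integer $L\ge M$ such that every lane $(P,\psi,b)$ of $\Pi$ satisfies
\begin{equation}
P\le\eta\beta^L,\qquad\beta^{-L}\le\eta b .
\label{eq:L}
\end{equation}
Let $Y_1=\{M<\alpha\le L\}$, $Y_2=\{M<\gamma\le L\}$ and $Y=Y_1\cup Y_2$.

All choices so far are independent of $n$. For every sufficiently large $n$, the following hold.
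\begin{enumerate}
\item[(N1)] Core cells have $N_n(X)=N_m(X)$, and live cells have $u_n(X)\le\beta u_m(X)$.
\item[(N2)] Among the cells, the points of $[0,L]^2$ and the columns of index at most $L$, only live ones contain stations of $S_n$.
\item[(N3)] $c_n(Y)\le\eps/P^*$ and $u_n(Y)\le\eta^2b^*/P^*$. The host point, if any, has cost at most $\eps$ in $S_n$.
\item[(N4)] $u_n(Y_1)\le(\delta/4)u_m(F)$. If $W$ is live, then also $u_n(Y_2)\le(\delta/4)u_m(W)$.
\end{enumerate}
Indeed, these are finitely many conditions, and each inequality is strict in the limit. For (N4), this follows from (M3), \eqref{eq:dom} and $\beta\le2$. Fix such an $n$ that is also at least the size of $\Pi$. Call the stations of $S_n$ in $Y$ \emph{guests}.

\subsection{Assigning the stations outside $Y$}

\emph{Core cells.} By (N1), we can match the stations of $S_n$ in each core cell bijectively with those of $S_m$. If $i$ is matched with $\ell$, assign it to the dedicated lane of $\ell$. This is an option, because
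\[
d_i\le\beta d_\ell\le b_\ell,\qquad T_i\le sT_\ell\le s^2T_i .
\]
The partner of $\ell^*$ receives period $3sT_{\ell^*}$, and its cost is at most $3s^2\eps$ by (N3).

Now let $i$ be a station of $S_n$ that is not a guest and lies in a thin or slow cell $X$. The cell is live by (N2). Give mass $u_\ell/u_m(X)$ to each station $\ell$ of $S_m$ in $X$. For this pair, $j=(\alpha_i-\alpha_\ell)/k$ is an integer. The number $\tau=2^jT_\ell$ lies in $[\beta^{\alpha_i},\beta^{\alpha_i+1})$, so
\begin{equation}
T_i/\beta\le\tau\le\beta T_i .
\label{eq:tau}
\end{equation}

\emph{Thin cells.} Use the main lane of $\ell$, with period $T=s\tau=2^jP_\ell\in[T_i,s^2T_i]$. Since $i$ is not a guest, $\gamma_i>L$, so $d_i\le\eta b_\ell$ by \eqref{eq:L}. If $\alpha_i\le M$, then $j=0$. Otherwise $\alpha_i>L$, so $T\ge T_i\ge P_\ell$ and $j\ge0$. This is therefore an option. By \eqref{eq:tau}, its demand is
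\[
\frac{d_iP_\ell}{b_\ell T}=\frac{d_iT_\ell}{b_\ell\tau}\le\beta^{-2}\frac{u_i}{u_\ell}.
\]
By (N1), the load of the lane is at most
\[
\beta^{-2}u_n(X)/u_m(X)\le1/\beta\le1-2\eta .
\]

\emph{Slow cells.} Divide the mass equally among the $\nu$ serial lanes of $\ell$, and use the period
\[
T=s^2\tau=2^{j-e}\,\nu P_\ell\in[T_i,s^3T_i].
\]
Here $\gamma_i=\gamma_\ell$, so $d_i\le b_\ell$ and $d_\ell\le\beta d_i$. Since $i$ is not a guest, $\alpha_i>L$, and \eqref{eq:L} gives $\nu P_\ell/T\le\eta$. In particular $j-e\ge0$, so this is an option. Its contribution to the load of each of these lanes is
\[
\frac{u_\ell}{\nu\,u_m(X)}\cdot\frac{\nu P_\ell}{T}
=\frac{d_\ell}{s\tau\,u_m(X)}\le\frac{\beta^2u_i}{s\,u_m(X)} .
\]
The load is thus at most $\beta^3/s\le1/\beta\le1-2\eta$.

\subsection{Assigning the guests}

The side lanes and spare lanes are still unused. When we send a guest $i$ to a lane of period $P$, we give it the least period $T=2^jP\ge T_i$ with $j\ge0$. Thus $T\le\max(P,2T_i)$. Each guest has a coordinate in $(M,L]$, so it is of exactly one of three kinds.

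\emph{First kind: $\gamma_i>L$.} Then $i$ lies in $Y_1$. Send mass $u_\ell/u_m(F)$ to the side lane of each station $\ell$ of $S_m$ in $F$. We have $d_i\le\eta b'_\ell$ by \eqref{eq:L}. Also $T_\ell<\beta^{M+1}\le T_i$, so $T\le2T_i$.

\emph{Second kind: $\alpha_i>L$.} Then $i$ lies in $Y_2$. Its column is live by (N2), so $W$ is live by (M4). Send mass $u_\ell/u_m(W)$ to the side lane of each station $\ell$ of $S_m$ in $W$. Since $d_\ell>\beta^{-M+g-1}$,
\[
d_i\le\beta^{-M-1}\le\beta^{-g}d_\ell\le\eta\delta d_\ell\le\eta b'_\ell .
\]
Also $P_\ell\le T_i$ by \eqref{eq:L}, so $T\le2T_i$.

For both kinds, the demand on the side lane of $\ell$ is at most
\[
u_iP_\ell/b'_\ell\le su_i/(\delta u_\ell).
\]
By (N4), each kind contributes at most $s/4$ to its load. The total is at most $s/2\le1/s\le1-2\eta$, using $s\le9/8$.

\emph{Third kind: $\alpha_i,\gamma_i\le L$.} The point of $i$ is live by (N2) and lies outside $[0,M]^2$. By (M1), a host exists and this point is not expensive. The choice of the host gives $\gamma_i\ge\gamma^*$, hence $d_i\le b^*$.

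Let $P\le P^*$ and $b\ge b^*$ be the period and width of the spare lanes. If $d_i\le\eta b$, send $i$ to the shared spare lane, where its demand is at most $u_iP/b$. Otherwise send it to the serial spare lane, where its demand is
\[
P/T\le u_iP/d_i\le u_iP/(\eta b).
\]
By (N3), all these demands sum to at most $u_n(Y)P^*/(\eta b^*)\le\eta$. This verifies the condition $P/T\le\eta$ for the serial options. It also verifies both capacities, since $\eta\le1-2\eta$. As $T_i\ge1$, we have $T\le P^*T_i$.

\subsection{Total cost}

Every guest has $T\le P^*T_i$ in all its options, so the guests cost at most $\eps$ in total by (N3). The partner of $\ell^*$, if any, costs at most $3s^2\eps$. Every other station has $T\le s^3T_i$. Since $\eps\le1/8$, the total is at most
\[
s^3+3s^2\eps+\eps\le1+9\eps .
\]
The same bounds show that each option used costs at most $\max(s^3,3s^2\eps,\eps)\le2$. So $\Pi$ works for $S_n$ and has size at most $n$. This contradiction proves Theorem~\ref{thm:structure}.\hfill$\square$

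\section{Proofs for the approximation scheme}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
\emph{Running time.} There are $K^{O(K)}$ candidate templates, and Lemma~\ref{lem:gcd} tests their lanes for disjointness. There are $O(K|I|)$ scales $t$, each of length polynomial in $K$ and $|I|$. For each station and lane, the periods of the options double and are at most $4J_u/a_i$, so there are polynomially many. Solving and rounding each linear program takes time polynomial in $K$ and $|I|$.

\emph{Ratio.} Choose $\eps'=2^{-e}\le\min(1/8,\eps/12)$, and let $K\ge\max(K_0(\eps'),1/\eps')$. Take any feasible schedule of cost $J\le J_u$. Its shortest period $t_0$ is at least $\dmax$ by Lemma~\ref{lem:gcd}. It is at most $T_u$, because $t_0\sum_i a_i\le J$. The algorithm therefore tries some $t\in[t_0,(1+\eps')t_0]$.

Theorem~\ref{thm:structure} gives a template $\Pi$ and a fractional assignment to $t_0\Pi$. Multiply the lanes and the option periods by $t/t_0$. Every option remains valid, no demand increases, and every option used costs at most $4J_u$. The linear program for $t\Pi$ thus has value at most
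\[
(1+\eps')(1+9\eps')J\le(1+12\eps')J\le(1+\eps)J .
\]
By Lemma~\ref{lem:round}, the output costs no more. Take the infimum over $J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
For this choice of $K$, the factor $K^{O(K)}$ is polynomial in $N$. The bound $2.01$ follows from Theorem~\ref{thm:explicit} and the last line of Algorithm~\ref{alg:ts}. For each $\eps>0$, we have $K\ge K(\eps)$ once $N$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modes}]
Choose modes arbitrarily and use the uniform schedule on each link. Let $\bar J$ be the resulting cost. Let $d_{\min}$ and $a_{\min}$ be the least duration and the least coefficient over all listed modes. In a solution of cost at most $\bar J$, the shortest period on each used link lies in $[d_{\min},\bar J/a_{\min}]$.

For each link, enumerate a template of size at most $K$ and a scale $d_{\min}(1+1/K)^j\le2\bar J/a_{\min}$. For fixed $K$ and $R$, there are polynomially many combinations. For each combination, solve one linear program over all the lanes. An option now also names a mode on the link of its lane, and takes its duration, floor and cost from that mode. Keep the options of cost at most $4\bar J$. The proof of Lemma~\ref{lem:round} applies unchanged, since it treats different options as parallel edges.

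Fix a solution of cost at most $\bar J$. Apply Theorem~\ref{thm:structure} to each used link separately, with the modes of that solution and the linear parts of their costs. Rescale as in the proof of Theorem~\ref{thm:ptas}. The linear part of the total cost grows by a factor of at most $1+\eps$, and the constants $a'$ do not change. Each option used costs at most four times the linear cost of its link plus its own constant, which is at most $4\bar J$. One of the linear programs therefore has value at most $1+\eps$ times the cost of the fixed solution, and rounding completes the proof.
\end{proof}

\end{document}
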